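\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Xc}{\dot X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\title[Adaptive Estimation of High-Dimensional SUR Models]{Adaptive Estimation of High-Dimensional Seemingly Unrelated Regression Models with Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how closely a system of $N$ seemingly unrelated regressions (SUR), observed for $T$ periods, can approach the Cram\'er--Rao bound when the joint density of the errors is unknown. Unless the errors are Gaussian, this bound improves on generalized least squares (GLS) with a known covariance matrix. We assume that the Hessian of the negative log density has eigenvalues between two positive constants and an unknown sparsity pattern with at most $D$ entries per row. The regressors are sub-Gaussian, i.i.d.\ over time and independent of the errors, the slopes are bounded, and $\log N\le T^{1/4}$. We prove that the minimax excess over the bound has exact order $\min\{1,\log D/\log T\}$ for $D\ge(\log T)^2$, and that it vanishes if and only if $D=T^{o(1)}$. The upper bound holds for every slope coefficient and is attained by an $\ell_1$-constrained quadratic program over polynomial moment conditions. Its proof rests on a dimension-free polynomial approximation inequality for strongly log-concave distributions.
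\end{abstract}

\maketitle

\section{Introduction}

A SUR system consists of $N$ regressions, observed in periods $t=1,\dots,T$, whose errors are dependent across equations. Zellner \cite{zellner} showed that this dependence can be used to improve on ordinary least squares (OLS). His feasible GLS estimator weights the equations by an estimate of the precision matrix $\Omega$ of the errors.

When $N$ is large, that estimate has to be regularized. Tan, Chiong and Moon \cite{tcm} assume that $\Omega$ has at most $D$ nonzero entries per row and estimate it by the graphical lasso. They obtain asymptotic equivalence with GLS under an incoherence condition and a growth condition that requires $N(\log N)^2=o(T)$. Fan, Han, Pan and Jiang \cite{fhpj} study a penalized quasi-likelihood estimator under a sparse covariance matrix. The benchmark in this literature is GLS.

In \cite{tcm}, sparsity is motivated by a network in which each equation is directly related to only a few others. This reading of $\Omega$ is a Gaussian one, although the errors there need only be sub-Gaussian. For other distributions, the network restricts the joint density, and the matrix it makes sparse is the Fisher information matrix. Moreover, GLS is then inefficient. The natural question is whether a sparse network allows one to reach the efficiency bound itself, and how sparse the network must be.

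In fixed dimension, the theory of adaptive estimation \cite{stein,stone,bickel} shows that an unknown error density costs nothing asymptotically for the slopes. Work on SUR with non-Gaussian errors has used elliptical symmetry \cite{hlv} or Gaussian mixtures \cite{gss}, with $N$ fixed. The obstacle in a large system is that the score of each equation is an unknown function of $D$ variables. The minimax rate for a Lipschitz score in dimension $D$ is about $T^{-2/(D+4)}$ \cite{wwy}, which stops converging when $D$ is of order $\log T$. If $N$ is a power of $T$, this already rules out the degrees of order $\log N$ discussed in \cite{tcm}.

This paper answers the question for smooth, strongly log-concave errors, under the conditions listed in the abstract. The smallest possible worst-case excess of $T$ times the mean squared error over the Cram\'er--Rao bound is of order
\[
\min\Big\{1,\frac{\log D}{\log T}\Big\}\qquad\text{for }D\ge(\log T)^2 .
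\]
Full efficiency is attainable exactly when $D=T^{o(1)}$. Thus degrees such as $(\log T)^{100}$ or $\exp(\sqrt{\log T})$ are harmless, even when $N$ is far larger than $T$. On the other hand, $D=T^{\epsilon}$ causes a permanent loss of order $\epsilon$, however small $\epsilon$ is. Both statements allow any dependence of the regressors across equations. The estimator estimates neither the graph nor the density, and it needs no incoherence condition.

Several ingredients come from earlier work. Newey \cite{newey} obtained adaptive estimators in one equation from a growing list of moments of the residuals. Choosing a correction by minimizing its estimated variance is familiar from the debiased lasso \cite{jm}. Bizeul and Klartag \cite{bk} related the learning of Lipschitz functions under log-concave measures to the rate of polynomial approximation, and used random polynomials for entropy lower bounds. Lemma \ref{lem:approx} below supplies the Gaussian approximation rate for every strongly log-concave measure. Its proof adds a curvature term and a large-noise expansion to a monotonicity argument of Klartag and Putterman \cite{kp}.

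Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

\section*{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|_{op}$ for the operator norm. The $L^2$ norm of a function is $\|\cdot\|$. The standard Gaussian measure is $\gamma$. A density $e^{-V}$ is $\lambda$-strongly log-concave if $V(u)-\lambda|u|^2/2$ is convex. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants $(K,B,\kappa)$ of Assumption \ref{as:model}, and ``$T$ large'' means $T\ge T_0(K,B,\kappa)$.

\section{Setup}

\subsection{SUR model}
Equation $i$ is $Y_{it}=\alpha_i+X_{it}'\beta_i+U_{it}$, with $X_{it}\in\R^K$. Let $X_t=\mathrm{diag}(X_{1t},\dots,X_{Nt})\in\R^{NK\times N}$. The system is
\begin{equation}
Y_t=\alpha+X_t'\beta+U_t,\qquad t=1,\dots,T.
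\end{equation}
The index $a\in\{1,\dots,NK\}$ labels a single regressor and its slope $\beta_a$, while $i$ and $j$ label equations. Put $\Xc_t=X_t-\E X_t$ and $W_{ij}=\mathrm{Cov}(X_{it},X_{jt})$.

\begin{assumption}[\bf Model]\label{as:model}
The constants $K\ge1$, $B>1$ and $\kappa>1$ are fixed, and $1\le D\le N$.
\begin{itemize}
\item[(i)] The $X_t$ are i.i.d.\ and independent of the errors. For all $i$, $\E\exp(|X_{it}|^2/B)\le2$ and $W_{ii}\succeq B^{-1}I$.
\item[(ii)] The $U_t$ are i.i.d.\ with mean zero and density $p=e^{-V}$, where $V\in C^2(\R^N)$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$.
\item[(iii)] There is a graph in which every node has at most $D-1$ neighbors, such that $\partial_i\partial_jV\equiv0$ whenever $i\ne j$ are not adjacent.
\item[(iv)] $\alpha\in\R^N$ and $\beta\in[-1,1]^{NK}$.
\end{itemize}
\end{assumption}

Both $p$ and the graph are unknown. Condition (iii) says that each error is conditionally independent of the others given its neighbors. The choice $D=N$ imposes no sparsity. For Gaussian errors, (ii) and (iii) say that $\Omega$ is well conditioned and has at most $D$ nonzero entries per row. In general $\Omega$ need not be sparse, and $p$ need not be symmetric.

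\subsection{Estimators}
For an $N\times N$ matrix $A$, let $\I(A)=\E[\Xc_tA\Xc_t']$. Its $(i,j)$ block is $A_{ij}W_{ij}$. Define
\[
J=\E[\nabla V(U_t)\nabla V(U_t)']=\E\nabla^2V(U_t),\qquad \I=\I(J),\qquad \sigma_a^2=(\I^{-1})_{aa}.
\]
The eigenvalues of $\I$ lie in $[c,C]$. The Cram\'er--Rao bound for $\beta_a$ when $p$ is known is $\sigma_a^2/T$. The efficient influence function is
\[
\phi_a^*(\Xc_t,U_t)=e_a'\I^{-1}\Xc_t\nabla V(U_t),\qquad \|\phi_a^*\|^2=\sigma_a^2,
\]
where $e_a$ is a coordinate vector.

The GLS benchmark is $\I(\Omega)^{-1}$. Since $J\succeq\Omega$, with equality only for Gaussian errors, this benchmark is never better than $\I^{-1}$. The gap can be large. For independent two-piece normal errors with scales $\kappa^{-1/2}$ and $\kappa^{1/2}$, centered and slightly smoothed, $J_{ii}$ is close to one while the error variance grows linearly in $\kappa$.

We now define the \emph{polynomial moment lasso} (PMLasso) estimator of degree $k$. Fix an odd $C^2$ function $\chi$ with $\chi(u)=u$ for $|u|\le\log T$, $|\chi|\le2\log T$, $0\le\chi'\le1$ and $|\chi''|\le1$. A \emph{feature} is a function
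\[
\xi(x,u)=x_b\,\psi(u),\qquad \psi(u)=\chi(u_{j_1})\cdots\chi(u_{j_q}),\qquad 0\le q\le k,
\]
where $x_b$ is one of the $NK$ regressors and the indices $j_1,\dots,j_q$ may repeat. Let $\F$ be the set of linear combinations of features whose coefficients have $\ell_1$ norm at most $T^{1/100}$. For a function $\phi(x,u)$ put
\[
G(\phi)=\E[\Xc_t\nabla_u\phi(\Xc_t,U_t)]\in\R^{NK},\qquad
Q_a(\phi)=\|\phi\|^2+(\log T)\,|G(\phi)-e_a|^2 .
\]
The first term of $Q_a$ measures the variance of the estimating function $\phi$. The second measures how much of the error in a preliminary estimator survives a correction by $\phi$.

Split the periods into sets $\Tc_1$ and $\Tc_2$ of size $n=\lceil T/\log T\rceil$ and a remaining set $\Tc_3$. A superscript $(l)$ marks a sample mean over $\Tc_l$.
\begin{enumerate}
\item On $\Tc_1$, run OLS with an intercept in each equation and compute the residuals $\widehat U_t$. Let $\widehat Q_a$ be $Q_a$ with expectations replaced by averages over the pairs $(X_t-\bar X^{(1)},\widehat U_t)$. Take
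\begin{equation}\label{eq:qp}
\widehat\phi_a\in\operatorname*{argmin}_{\phi\in\F}\widehat Q_a(\phi).
\end{equation}
\item On $\Tc_2$, compute OLS slopes (any solution, if there are several). Project them onto $[-2,2]^{NK}$ to obtain $\widetilde\beta$.
\item Set
\begin{equation}\label{eq:est}
\widehat\beta_a=\widetilde\beta_a+\frac1{|\Tc_3|}\sum_{t\in\Tc_3}
\widehat\phi_a\big(X_t-\bar X^{(3)},\;Y_t-\bar Y^{(2)}-(X_t-\bar X^{(2)})'\widetilde\beta\big).
\end{equation}
\end{enumerate}
Problem \eqref{eq:qp} is a convex quadratic program with at most $KN(N+1)^k$ coefficients. It does not use $\kappa$, $B$ or the graph.

\section{Asymptotic Properties of the PMLasso Estimator}

Section 3.1 shows that $\F$ contains a nearly efficient estimating function. Section 3.2 bounds the risk of $\widehat\beta$ and gives a matching lower bound for all estimators.

\subsection{Properties of polynomial estimating functions}

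\begin{lemma}[\bf Dimension-Free Approximation]\label{lem:approx}
Let $\mu$ be a $\kappa^{-1}$-strongly log-concave probability measure on $\R^d$, and let $f$ be $L$-Lipschitz. For every $k\ge0$, the $L^2(\mu)$ projection $\Pi f$ of $f$ onto the polynomials of degree at most $k$ satisfies
\[
\|f-\Pi f\|^2\le\frac{25\,\kappa L^2}{k+1}.
\]
\end{lemma}

The degree needed for a given accuracy does not depend on $d$. An unknown score in $D$ variables therefore behaves like a model with $D^{O(k)}$ parameters and squared approximation error $O(1/k)$. This suggests taking $k$ of order $\log T/\log D$.

\begin{assumption}[\bf Growth Condition]\label{as:growth}
$\log N\le T^{1/4}$, and the integer $k$ satisfies
\[
1\le k\le\frac{\log T}{300\log(D\log T)}.
\]
\end{assumption}

The numerical constants here and in the definition of $\F$ have not been optimized.

\begin{proposition}[\bf A Nearly Efficient Estimating Function]\label{prop:oracle}
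Under Assumptions \ref{as:model} and \ref{as:growth}, for $T$ large and every $a$, there is $\phi_a^\circ\in\F$ with $G(\phi_a^\circ)=e_a$ and $\|\phi_a^\circ-\phi_a^*\|^2\le C/k$.
\end{proposition}

\subsection{Asymptotic properties of $\widehat\beta$}

\begin{proposition}[\bf Uniform Risk Bound]\label{prop:upper}
Under Assumptions \ref{as:model} and \ref{as:growth}, for $T$ large and every $a$,
\begin{gather}
T\,\E(\widehat\beta_a-\beta_a)^2\le\sigma_a^2+\frac Ck,\label{eq:risk}\\
T\,\E\Big(\widehat\beta_a-\beta_a-\frac1T\sum_{t=1}^T\phi_a^*(\Xc_t,U_t)\Big)^2\le\frac Ck.\label{eq:linear}
\end{gather}
If also $k\to\infty$, then along any sequence of models and indices $a$,
\[
\widehat Q_a(\widehat\phi_a)-\sigma_a^2\xrightarrow{p}0,\qquad
\frac{\sqrt T(\widehat\beta_a-\beta_a)}{\widehat Q_a(\widehat\phi_a)^{1/2}}\Rightarrow N(0,1).
\]
\end{proposition}

For fixed $k$, the program has polynomial size and comes within $C/k$ of the bound for all $D\le T^{1/(300k)}/\log T$. If $D=T^{o(1)}$, letting $k$ grow slowly gives efficient estimators and valid $t$-statistics for every slope.

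For the converse, fix any law of the regressors that satisfies Assumption \ref{as:model}(i). Define the minimax excess risks
\begin{align*}
\mathcal R_{\max}&=\inf_{\check\beta}\ \sup_{\alpha,\beta,p}\ \max_a\big\{T\,\E(\check\beta_a-\beta_a)^2-\sigma_a^2\big\},\\
\mathcal R_{\mathrm{avg}}&=\inf_{\check\beta}\ \sup_{\alpha,\beta,p}\ \frac1{NK}\sum_a\big\{T\,\E(\check\beta_a-\beta_a)^2-\sigma_a^2\big\}.
\end{align*}
The suprema are over Assumption \ref{as:model}(ii)--(iv), and $\sigma_a^2$ is evaluated at $p$. The infima are over all estimators, which may use $D$, $\kappa$ and the law of the regressors. Clearly $\mathcal R_{\mathrm{avg}}\le\mathcal R_{\max}$.

\begin{proposition}[\bf Lower Bound]\label{prop:lower}
Under Assumption \ref{as:model}, $\mathcal R_{\mathrm{avg}}\ge-C/T$. If $D\ge(\log T)^2$ and $T$ is large, then
\[
\mathcal R_{\mathrm{avg}}\ge c\min\{1,\log D/\log T\}.
\]
\end{proposition}

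The densities used in the proof share one known graph. The loss therefore comes from the unknown shape of the density, and it would remain if the network were observed. Combining the two bounds gives the main result.

\begin{theorem}[\bf Exact Order of the Efficiency Loss]\label{thm:main}
Suppose that Assumption \ref{as:model} holds and $\log N\le T^{1/4}$.
\begin{itemize}
\item[(i)] If $D\ge(\log T)^2$ and $T$ is large, then
\[
c\min\Big\{1,\frac{\log D}{\log T}\Big\}\le\mathcal R_{\mathrm{avg}}\le\mathcal R_{\max}\le C\min\Big\{1,\frac{\log D}{\log T}\Big\}.
\]
\item[(ii)] For any sequence with $1\le D\le N$ and $T\to\infty$, the following are equivalent: $\mathcal R_{\max}\to0$; $\mathcal R_{\mathrm{avg}}\to0$; $\log D/\log T\to0$.
\end{itemize}
The upper bound is attained by PMLasso with the largest $k$ allowed by Assumption \ref{as:growth}, or by OLS projected onto $[-2,2]^{NK}$ if there is no such $k$.
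\end{theorem}

Taking $D=N$ covers systems without sparsity. For these, classical adaptivity holds precisely up to $N=T^{o(1)}$ equations.

\section{Conclusion}
For large SUR systems with smooth, strongly log-concave errors, we have determined how sparse the network must be for the Cram\'er--Rao bound to be attainable, and how much is lost when it is denser. The threshold $D=T^{o(1)}$ lies far above the logarithmic degrees allowed by nonparametric rates for the score.

The theory has limits. It excludes heavy tails and lagged dependent variables. It concerns individual slopes and their average risk, and does not cover contrasts spread over many equations. We do not claim a sharp rate for $D<(\log T)^2$. Finally, the program has size $N^{O(k)}$ and its constants are conservative, so a practical implementation would need further work.

\appendix
\section{Proofs}

\subsection*{Lemmas}
We first collect standard facts. For (i)--(iii) see \cite{bgl,sw}, for (iv) see \cite{wells,alm}, and for (v) see \cite{vt,gl}. We also use the inequalities of Bernstein, Hoeffding and Dudley \cite{vershynin}.

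\begin{lemma}\label{lem:facts}\leavevmode
\begin{itemize}
\item[(i)] Marginals and products of $\kappa^{-1}$-strongly log-concave laws are $\kappa^{-1}$-strongly log-concave. Under such a law, $\mathrm{Var} f\le\kappa\E|\nabla f|^2$, and $P(|f-\E f|>t)\le2e^{-t^2/(2\kappa)}$ for $1$-Lipschitz $f$.
\item[(ii)] With $\mathcal W_2$ the Wasserstein distance, $\mathcal W_2^2(q,\gamma)\le2\KL(q\|\gamma)\le\E_q|\nabla\log(dq/d\gamma)|^2$.
\item[(iii)] For any event $\mathcal E$, the entropy inequality gives $P(\mathcal E)\log(1/P_0(\mathcal E))\le\KL(P\|P_0)+\log2$.
\item[(iv)] Let $E\subset\R^d$, $f:E\to\R$ and $g:E\to\R^d$. Suppose that for all $x,y\in E$,
\[
|f(y)-f(x)-g(x)'(y-x)|\le M|y-x|^2,\qquad |g(y)-g(x)|\le M|y-x|.
\]
Then there is $F\in C^1(\R^d)$ with $F=f$ and $\nabla F=g$ on $E$, whose gradient is $C_0M$-Lipschitz. The constant $C_0$ is absolute.
\item[(v)] Let $\beta$ have the prior density $\prod_a\cos^2(\pi\beta_a/2)$ on the cube $[-1,1]^{NK}$, in a smooth model with constant information matrix $\mathcal J$. Every estimator satisfies $\E(\check\beta-\beta)(\check\beta-\beta)'\succeq(\mathcal J+\pi^2I)^{-1}$.
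\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:coef}
Let Assumption \ref{as:model}(ii) hold. If $P$ is a polynomial of degree at most $k\ge1$ in $d$ of the coordinates, its monomial coefficients have $\ell_1$ norm at most $(Ckd)^{2k}\|P\|$.
\end{lemma}

\begin{proof}
Fix a multi-index $\nu$ of order at most $k$. Let $S$ be its support, so $|S|\le k$, and condition on the coordinates outside $S$. Let $u_0$ be the conditional mode. By the Hessian bounds, the conditional density is at least $\kappa^{-k}$ times the $N(u_0,\kappa^{-1}I)$ density and at most $\kappa^k$ times the $N(u_0,\kappa I)$ density.

Expand $P$ in the orthonormal Hermite polynomials of $z=\sqrt\kappa(u_S-u_0)$. There are at most $4^k$ terms. By the lower density bound, the squared coefficients sum to at most $\kappa^k$ times the conditional mean of $P^2$. The univariate Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and, by their three-term recurrence, $|h_j(z)|\le(1+|z|)^j$. Hence $\partial_z^\nu$ of each basis function is bounded by $k^{k/2}(1+|z|)^k$. By the upper density bound, the conditional $L^2$ norm of $(1+|z|)^k$ is at most $(Ck)^{k/2}$. It follows that $\|\partial^\nu P\|\le(Ck)^k\|P\|$.

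Taylor's formula around $U$ gives
\[
\partial^\nu P(0)=\sum_{\nu'}\frac1{\nu'!}\E\big[\partial^{\nu+\nu'}P(U)(-U)^{\nu'}\big].
\]
There are at most $(d+1)^k$ choices for each of $\nu$ and $\nu'$, and $\|U^{\nu'}\|\le(Ck)^{k/2}$ by Lemma \ref{lem:facts}(i). The claim follows.
\end{proof}

Under Assumption \ref{as:growth}, for $T$ large, every $\psi$ appearing in a feature and all its partial derivatives of order at most two are bounded by
\[
H:=k^2(2\log T)^k\le T^{1/100}.
\]
Integration by parts gives $G(\phi)=\E[\phi\,\Xc_t\nabla V(U_t)]$. Therefore
\begin{equation}\label{eq:G}
|G(\phi)|\le C\|\phi\|,\qquad G(\phi_a^*)=e_a,\qquad \E[\phi\phi_a^*]=e_a'\I^{-1}G(\phi).
\end{equation}

\begin{lemma}\label{lem:dev}
Under Assumptions \ref{as:model} and \ref{as:growth}, for $T$ large, $\sup_{\F}|\widehat Q_a-Q_a|\le T^{-1/10}$ with probability at least $1-1/T$. Also, $\sup_\F Q_a\le T^{1/10}$.
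\end{lemma}

\begin{proof}
Write $\widehat\E$ for the average over $\Tc_1$, and put $\ell=\log(NT)\le2T^{1/4}$. Each second moment of two features, and each entry of $G(\xi)$, has the form $\E[\Xc_b\Xc_{b'}g(U)]$. Here $g$ depends on at most $2k$ coordinates, and $g$ and its first partial derivatives are bounded by $2H^2$. There are at most $e^{Ck\ell}$ such triples $(b,b',g)$.

Given the regressors, the vector $(U_{jt}-\widehat U_{jt})_{t\in\Tc_1}$ is a projection of rank at most $K+1$ of a sub-Gaussian vector. Sub-Gaussian tail bounds, Bernstein's inequality and a union bound now show that, with probability at least $1-1/T$, for all indices,
\begin{gather*}
|\Xc_{bt}|^2\le C\ell,\qquad \widehat\E\Xc_b^2\le C,\qquad (\widehat\E\Xc_b)^2+\widehat\E(\widehat U_j-U_j)^2\le C\ell/n,\\
|(\widehat\E-\E)\Xc_b\Xc_{b'}g(U)|\le CH^2\sqrt{k\ell/n}.
\end{gather*}
On this event, replacing $(\Xc_t,U_t)$ by $(X_t-\bar X^{(1)},\widehat U_t)$ changes each average by at most $CkH^2\ell/\sqrt n$, by Cauchy--Schwarz. Every sample moment is thus within $\tau=T^{-1/5}$ of its population value.

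The vector $G(\xi)$ and its sample version are supported on the same set of at most $kK$ entries. For $\phi\in\F$, the error in $\|\phi\|^2$ is therefore at most $T^{1/50}\tau$, and the error in $G(\phi)$ is at most $T^{1/100}\sqrt{kK}\,\tau$. Since $|G(\phi)|\le C\|\phi\|\le CT^{1/50}$, both claims follow.
\end{proof}

The next lemma constructs many densities that are hard to learn. It is essential that its constants do not depend on $k$.

\begin{lemma}\label{lem:pack}
There are absolute constants $m_0,C_1$ and $c_1\in(0,1]$ with the following property. For $k\ge2$ and $m\ge\max\{k,m_0\}$, there are at least $\exp(m^k/16)$ smooth functions $F_\theta$ on $\R^{km}$ such that
\[
\|\nabla^2F_\theta\|_{op}\le1,\qquad \E_\gamma|\nabla F_\theta|^2\le C_1m,\qquad
\E_\gamma|\nabla F_\theta-\nabla F_{\theta'}|^2\ge c_1m\quad(\theta\ne\theta').
\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Write $x=(x^1,\dots,x^k)$ with $x^l\in\R^m$, and let $\omega_l=x^l/|x^l|$. For a tensor $A\in\R^{m^k}$ put
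\[
\Phi(x)=\omega_1\otimes\cdots\otimes\omega_k,\qquad f_A(x)=\sqrt{m/k}\,\langle A,\Phi(x)\rangle .
\]
Under $\gamma$ the $\omega_l$ are independent and uniform on the sphere, they are independent of the radii, and $\E|x^l|^{-2}=1/(m-2)$. Differentiating in each group gives
\begin{equation}\label{eq:iso}
\E_\gamma|\nabla f_A|^2=\frac{m-1}{m-2}\,m^{1-k}|A|^2 .
\end{equation}

\emph{Step 1: local bounds.} Where all $|x^l|\ge\sqrt m/2$, we claim that
\begin{equation}\label{eq:Phi}
|\partial_v^j\Phi|\le C(|v|/\sqrt m)^j,\qquad j=1,2,3 .
\end{equation}
Put $\epsilon_l=|v^l|/\sqrt m$. Then $|\partial_v^j\omega_l|\le C\epsilon_l^j$ and $\partial_v\omega_l\perp\omega_l$. Apply the Leibniz rule. Terms in which no factor is differentiated twice are orthogonal for different sets of factors, so they contribute at most $C(\sum\epsilon_l^2)^{j/2}$. For each $l$, the same argument bounds the terms containing $\partial_v^2\omega_l$ by $C\epsilon_l^2(\sum_{l'}\epsilon_{l'}^2)^{(j-2)/2}$. The terms containing a third derivative contribute at most $C\sum\epsilon_l^3$. Summing proves \eqref{eq:Phi}. Polarization gives the same bounds for mixed derivatives.

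Let $A$ have independent uniform signs. Let $O$ be the set where all $|x^l|\ge3\sqrt m/4$, so that $\gamma(O^c)\le ke^{-cm}$. For $x\in O$ define
\[
Z(A,x)=\frac{|f_A(x)|}{m}+\frac{|\nabla f_A(x)|}{\sqrt m}+\sup_{|y-x|\le\sqrt m/4}\|\nabla^2f_A(y)\|_{op}.
\]
We have $\E_Af_A(x)^2=m/k$ and
\begin{equation}\label{eq:grad}
\E_A|\nabla f_A(x)|^2=\frac mk\sum_l\frac{m-1}{|x^l|^2}.
\end{equation}
By \eqref{eq:Phi}, the process $(y,v)\mapsto\partial_v^2f_A(y)$, for $|y-x|\le\sqrt m/4$ and $|v|\le1$, has sub-Gaussian increments of size
\[
C(km)^{-1/2}\big(|y-y'|/\sqrt m+|v-v'|\big),
\]
and it vanishes at $v=0$. Its index set has dimension $2km$, so Dudley's inequality bounds its expected supremum by $C$. Hence $\E_AZ(A,x)\le C$ on $O$. Khintchine's inequality and \eqref{eq:grad} also give $\E_A\E_\gamma|\nabla f_A|^4\le Cm^2$.

\emph{Step 2: extension.} For a constant $M$ to be chosen, let $E_A=\{x\in O:Z(A,x)\le M\}$. By Markov's inequality, at least half of all sign tensors satisfy both
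\[
\gamma(E_A^c)\le\eta:=C(M^{-1}+ke^{-cm}),\qquad \E_\gamma|\nabla f_A|^4\le Cm^2 .
\]
Fix such an $A$. On $E_A$, the pair $(f_A,\nabla f_A)$ satisfies the hypothesis of Lemma \ref{lem:facts}(iv) with constant $CM$. For $|x-y|\le\sqrt m/4$ this follows from the Hessian bound. For larger distances it follows from $|f_A|\le Mm$ and $|\nabla f_A|\le M\sqrt m$. Let $F_A$ be the extension.

If $\eta\le1/4$, then by \eqref{eq:iso} the median of $|\nabla F_A|$ is at most $\sqrt{8m}$. Gaussian concentration gives $\|\nabla F_A\|_{L^4(\gamma)}\le\sqrt{8m}+CM\le4\sqrt m$ once $m\ge CM^2$. The two gradients agree on $E_A$, so by Cauchy--Schwarz
\[
\E_\gamma|\nabla F_A-\nabla f_A|^2\le C\sqrt\eta\,m .
\]
Choose $M$ and then $m_0$ so that this is less than $m/16$. A slight mollification makes $F_A$ smooth, keeps this inequality, and gives $\|\nabla^2F_A\|_{op}\le CM$.

\emph{Step 3: packing.} By Hoeffding's inequality, a Hamming ball of radius $m^k/4$ contains at most a fraction $e^{-m^k/8}$ of the sign tensors. Among the retained tensors we can thus choose at least $e^{m^k/16}$ with pairwise $|A-A'|^2\ge m^k$. By \eqref{eq:iso} and the triangle inequality, $\|\nabla F_A-\nabla F_{A'}\|\ge\sqrt m/2$ and $\|\nabla F_A\|\le2\sqrt m$. Dividing the functions by $CM$ completes the proof.
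\end{proof}

\subsection*{Proof of Lemma \ref{lem:approx}}
By translation and scaling, we may take $\mu$ centered and $\kappa=L=1$. Let $g=f-\Pi f$, and assume $g\ne0$. Let $Z\sim\mu$, and let $Z_s$ be $Z$ plus an independent Brownian motion at time $s$. Write $\rho_s=e^{-V_s}$ for the density of $Z_s$.

The law of $Z$ given $Z_s=y$ is $(1+1/s)$-strongly log-concave, so it has Poincar\'e constant at most $s/(1+s)$. Hence
\[
\nabla^2V_s(y)=s^{-1}I-s^{-2}\mathrm{Cov}(Z\mid Z_s=y)\succeq(1+s)^{-1}I .
\]
Define
\[
u_s(y)=\E[g(Z)\mid Z_s=y],\qquad A(s)=\int u_s^2\rho_s,\qquad E(s)=\int|\nabla u_s|^2\rho_s .
\]
Gaussian convolution is injective, so $A(s)>0$. The function $g$ has polynomial growth, and the conditional mean of $Z$ is Lipschitz in $y$. Thus $u_s$, $V_s$ and their derivatives have polynomial growth, locally uniformly in $s>0$, while $\rho_s$ has Gaussian tails. This justifies the differentiations and integrations by parts below.

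\emph{Step 1: monotonicity.} Let $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. Both $\rho_s$ and $u_s\rho_s$ solve the equation $\partial_s=\frac12\Delta$, so $\partial_su_s=\mathcal Lu_s-\frac12\Delta u_s$. As in \cite{kp}, this gives
\[
A'=-E,\qquad E'=-2\int(\mathcal Lu_s)^2\rho_s+\int|\nabla^2u_s|^2\rho_s .
\]
The integrated Bochner identity reads
\[
\int(\mathcal Lu_s)^2\rho_s=\int\big(|\nabla^2u_s|^2+\nabla u_s'\nabla^2V_s\nabla u_s\big)\rho_s .
\]
Also, $E^2=(\int u_s\mathcal Lu_s\,\rho_s)^2\le A\int(\mathcal Lu_s)^2\rho_s$. Therefore
\[
E'\le-\frac{E^2}{A}-\frac{E}{1+s}.
\]
It follows that
\[
\mathcal N(s):=\frac{(1+s)E(s)}{A(s)}=-\frac{d\log A(s)}{d\log(1+s)}
\]
is nonincreasing in $s$.

\emph{Step 2: large noise.} For a function $h$ put
\[
\Lambda_h(z)=\E\Big[h(Z)\exp\Big(\frac{Z'z}{\sqrt s}-\frac{|Z|^2}{2s}\Big)\Big].
\]
The density of $Z_s/\sqrt s$ relative to $\gamma$ is $\Lambda_1$, and $A(s)=\int\Lambda_g^2/\Lambda_1\,d\gamma$. Jensen's inequality gives $\Lambda_1\ge\exp(-\E|Z|^2/(2s))$. Since $g$ is orthogonal to the polynomials of degree at most $k$, for large $s$ we have
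\[
\int\Lambda_g^2\,d\gamma=\sum_{j>k}\frac{|\E[g(Z)Z^{\otimes j}]|^2}{j!\,s^j}
\le\|g\|^2\sum_{j>k}\frac{\E|Z|^{2j}}{j!\,s^j}.
\]
Thus $A(s)=O(s^{-k-1})$ as $s\to\infty$. The constant may depend on $d$, but only the exponent matters.

If $\mathcal N(s_0)<k+1$ for some $s_0$, Step 1 would give $A(s)\ge c'(1+s)^{-\mathcal N(s_0)}$ for all $s\ge s_0$ and some $c'>0$, a contradiction. Hence $\mathcal N\ge k+1$ everywhere. Since $A\le\|g\|^2$, we obtain
\begin{equation}\label{eq:decay}
A(s)\le(1+s)^{-(k+1)}\|g\|^2 .
\end{equation}

\emph{Step 3: conclusion.} Put $s_j=e^{j/(k+1)}-1$. By the Markov property, $f_j=\E[f(Z)\mid Z_{s_j}]$ and $g_j=\E[g(Z)\mid Z_{s_j}]$ are reverse martingales. The conditional Poincar\'e inequality and \eqref{eq:decay} give
\[
\|f_j-f_{j+1}\|^2\le\|f_0-f_{j+1}\|^2\le\frac{j+1}{k+1},\qquad
\|g_j-g_{j+1}\|^2\le\|g_j\|^2\le e^{-j}\|g\|^2 .
\]
By orthogonality of the increments,
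\[
\|g\|^2=\E[f_0g_0]=\sum_{j\ge0}\E[(f_j-f_{j+1})(g_j-g_{j+1})]
\le\frac{\|g\|}{\sqrt{k+1}}\sum_{j\ge0}\sqrt{j+1}\,e^{-j/2}.
\]
By Cauchy--Schwarz, the last sum is at most $(1-e^{-1/2})^{-3/2}<5$. \qed

\subsection*{Proof of Proposition \ref{prop:oracle}}
Let $S_q$ be the set of equations within graph distance $q$ of the equation that contains $\beta_a$. Then $|S_q|\le D^q$. Choose a constant $M_0\ge\|\I\|_{op}$ and expand
\[
\I^{-1}e_a=\sum_{q\ge0}v_q,\qquad v_q=M_0^{-1}(I-\I/M_0)^qe_a .
\]
We have $|v_q|\le C\varrho^q$ for a constant $\varrho<1$. The blocks of $\I$ vanish off the graph, so $v_q$ is supported on the equations in $S_q$.

Put $\phi_q=v_q'\Xc\nabla V(U)$, so that $\phi_a^*=\sum_q\phi_q$. Given $\Xc$, the function $\phi_q$ has mean zero, depends only on $U_{S_{q+1}}$, and is $\kappa|\Xc'v_q|$-Lipschitz. Moreover $\E|\Xc'v_q|^2\le C\varrho^{2q}$.

Let $\Pi_q$ be the projection, in the variable $u$, onto the polynomials in $u_{S_{q+1}}$ of degree at most $k_q=\lfloor k/(q+1)\rfloor$. Distant equations thus receive lower degrees, and $\Pi_q\phi_q=0$ for $q\ge k$. Lemma \ref{lem:approx}, applied to the marginal law of $U_{S_{q+1}}$, gives
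\[
\|\phi_q-\Pi_q\phi_q\|\le C\varrho^q\sqrt{(q+1)/k}.
\]
Hence $P=\sum_{q<k}\Pi_q\phi_q$ satisfies $\|P-\phi_a^*\|\le C/\sqrt k$.

Each $\Pi_q\partial_jV$ has norm at most $\sqrt\kappa$. For $q<k$, Lemma \ref{lem:coef} bounds the $\ell_1$ norm of its coefficients by $\sqrt\kappa(Ck_qD^{q+1})^{2k_q}\le(CkD)^{2k}$. Since $|v_q|_1\le CD^k$, the coefficients of $P$ have $\ell_1$ norm at most $(CkD)^{3k}$. By Assumption \ref{as:growth}, for any constant $C$ and $T$ large,
\begin{equation}\label{eq:budget}
(CkD)^{3k}\le(D\log T)^{3k}\le T^{1/100}.
\end{equation}

Let $\bar P$ be $P$ with each $u_j$ replaced by $\chi(u_j)$. This changes each monomial by at most $(Ck)^ke^{-c(\log T)^2}\le1/T$ in $L^2$. So $\|\bar P-\phi_a^*\|\le C/\sqrt k$.

It remains to enforce the constraint. By \eqref{eq:G}, $r=G(\bar P)-e_a$ has $|r|\le C/\sqrt k$, and it is supported on the equations in $S_k$. Writing $r_j,x_j\in\R^K$ for the blocks of equation $j$, set
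\[
\phi_a^\circ=\bar P-\sum_{j\in S_k}\frac{r_j'W_{jj}^{-1}x_j\,\chi(u_j)}{\E\chi'(U_j)} .
\]
The subtracted sum has $G$-value exactly $r$, so $G(\phi_a^\circ)=e_a$. We have $\E\chi'(U_j)\ge1/2$ and $\sum_{j\in S_k}(\E\chi(U_j))^2\le1$. The Poincar\'e inequality, applied given $\Xc$, therefore bounds the $L^2$ norm of the sum by $C|r|$. Its coefficients have $\ell_1$ norm at most $CD^k$, so $\phi_a^\circ\in\F$ by \eqref{eq:budget}. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}
We drop the subscript $a$ from $\phi$ and $Q$. Norms of $\widehat\phi$ are taken over a fresh observation, with the data in $\Tc_1$ held fixed.

\emph{Step 1: the estimating function.} For any $\phi$, with $r=G(\phi)-e_a$, \eqref{eq:G} gives
\begin{equation}\label{eq:Qid}
Q(\phi)-\sigma_a^2=\|\phi-\phi^*\|^2+2e_a'\I^{-1}r+(\log T)|r|^2
\ge\|\phi-\phi^*\|^2+\frac{\log T}2|r|^2-\frac C{\log T}.
\end{equation}
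The equality and Proposition \ref{prop:oracle} give $Q(\phi^\circ)\le\sigma_a^2+C/k$. By Lemma \ref{lem:dev}, $\E Q(\widehat\phi)\le Q(\phi^\circ)+3T^{-1/10}$. Put $\widehat r=G(\widehat\phi)-e_a$. Since $k\le\log T$,
\begin{equation}\label{eq:first}
\E\|\widehat\phi\|^2\le\E Q(\widehat\phi)\le\sigma_a^2+\frac Ck,\qquad
\E\|\widehat\phi-\phi^*\|^2+(\log T)\E|\widehat r|^2\le\frac Ck .
\end{equation}

\emph{Step 2: the preliminary estimator.} Put $h=\widetilde\beta-\beta$. Let $h_j^\circ$ be the unprojected OLS error in equation $j$ when the sample covariance of its regressors on $\Tc_2$ is at least $I/(2B)$, and zero otherwise. That covariance condition fails with probability at most $Ce^{-cn}$.

Given the regressors, $h^\circ$ is a linear function of the errors with operator norm at most $\sqrt{2B/n}$. Hence
\[
\E h^\circ=0,\qquad \E h^\circ h^{\circ\prime}\preceq(C/n)I,\qquad P(|h_j^\circ|>1)\le Ce^{-cn}.
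\]
It follows that $\|h_j-h_j^\circ\|_{L^8}\le Ce^{-cn}$ and $\|h_j\|_{L^8}\le C/\sqrt n$.

The residual in \eqref{eq:est} is $U_t-w_t$, where
\[
w_{jt}=\zeta_j+\Xc_{jt}'h_j,\qquad \zeta_j=\bar U_j^{(2)}-(\bar X_j^{(2)}-\E X_{jt})'h_j .
\]
Since $h_j$ is bounded, $\|\zeta_j\|_{L^8}\le C/\sqrt n$. Since $h_j$ is independent of the data in $\Tc_3$, also $\|w_{jt}\|_{L^8}\le C/\sqrt n$.

\emph{Step 3: expansion.} Write $\E_3$ for the average over $\Tc_3$. Consider one feature $\xi=x_b\psi(u)$. Let $S$ be the set of at most $k$ coordinates in $\psi$, and put $\bar\psi=\psi-\E\psi(U)$. Its contribution to \eqref{eq:est} is
\[
\E_3[\Xc_b\bar\psi(U-w)]-\E_3[\Xc_b]\,\E_3[\bar\psi(U-w)].
\]
The two factors of the product have $L^4$ norms at most $C/\sqrt n$ and $CkH/\sqrt n$. By Taylor's formula, the first term equals
\[
\E_3[\Xc_b\bar\psi(U)]-\sum_{j\in S}\E_3[\Xc_b\partial_j\psi(U)]\,\zeta_j-\sum_{j\in S}\E_3[\Xc_b\partial_j\psi(U)\Xc_j']\,h_j ,
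\]
up to an error of at most $H\,\E_3[|\Xc_b|(\sum_{j\in S}|w_j|)^2]$. The averages in the two sums are within $CH/\sqrt T$, in $L^4$, of zero and of $G(\xi)_j'$ respectively. The contribution of $\xi$ is thus
\[
\E_3[\Xc_b\bar\psi(U)]-G(\xi)'h+R_\xi,\qquad \|R_\xi\|\le Ck^2H/n .
\]

The coefficients of $\widehat\phi$ depend only on $\Tc_1$ and have $\ell_1$ norm at most $T^{1/100}$. Also $|\widehat r|_1\le T$. Let $\bar\phi$ be $\widehat\phi$ minus its conditional mean given the regressors. Minkowski's inequality gives
\begin{equation}\label{eq:expand}
\widehat\beta_a-\beta_a=\E_3\bar\phi-\widehat r'h^\circ+R,\qquad \sqrt T\|R\|\le T^{-1/3}.
\end{equation}

\emph{Step 4: conclusion.} Given the data in $\Tc_1$, the first two terms in \eqref{eq:expand} are independent and centered. Their variances are at most $\|\widehat\phi\|^2/|\Tc_3|$ and $C|\widehat r|^2/n$. Since $T/|\Tc_3|\le1+C/\log T$ and $T/n\le\log T$, \eqref{eq:first} implies \eqref{eq:risk}.

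The function $\phi^*$ has conditional mean zero given the regressors, so $\|\bar\phi-\phi^*\|\le\|\widehat\phi-\phi^*\|$. The averages of $\phi^*$ over $\Tc_3$ and over all periods differ by a term with variance $\sigma_a^2(1/|\Tc_3|-1/T)\le C/(T\log T)$. This proves \eqref{eq:linear}.

Given $\Xc$, the function $\phi^*$ is centered and $\kappa|\Xc'\I^{-1}e_a|$-Lipschitz, so $\E\phi^{*4}\le C$. If $k\to\infty$, Lyapunov's theorem and \eqref{eq:linear} give $\sqrt T(\widehat\beta_a-\beta_a)/\sigma_a\Rightarrow N(0,1)$. Finally, $Q(\widehat\phi)-\sigma_a^2$ is at least $-C/\log T$ by \eqref{eq:Qid} and has mean at most $C/k$. It therefore tends to zero in probability, and Lemma \ref{lem:dev} transfers this to $\widehat Q(\widehat\phi)$. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}
\emph{Step 1: a Bayes bound.} Let $\theta$ be uniform on a finite set of densities $p_\theta=e^{-V_\theta}$ that satisfy Assumption \ref{as:model}(ii)--(iii), except that their means may be nonzero. Let $J_\theta$ be their information matrices and $\bar J=\E J_\theta$. Suppose that $\|J_\theta-\bar J\|_{op}\le1/T$ for all $\theta$.

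Give $\beta$ the prior of Lemma \ref{lem:facts}(v), independently of $\theta$. Generate $Y_t=\Xc_t'\beta+U_t$, with $U_t$ i.i.d.\ from $p_\theta$. This lies within the model, because the intercept absorbs the means.

After $\theta$ is integrated out, the score for $\beta$ is $\sum_t\Xc_t\bar s_t$, where $\bar s_t=\E[\nabla V_\theta(U_t)\mid U_1,\dots,U_T]$. The $\Xc_t$ are independent, centered and independent of the errors, so the cross terms between periods vanish. The information matrix is therefore $T\,\I(\bar J-\Gamma)$, where
\[
\Gamma=\frac1T\sum_t\E\big[(\nabla V_\theta(U_t)-\bar s_t)(\nabla V_\theta(U_t)-\bar s_t)'\big]\succeq0 .
\]
By Lemma \ref{lem:facts}(v) and convexity of the trace of the inverse,
\[
T\,\E|\check\beta-\beta|^2\ge\tr\I(\bar J)^{-1}+\tr\big[\I(\bar J)^{-2}\big(\I(\Gamma)-\pi^2I/T\big)\big].
\]
Now $\I(\Gamma)\succeq0$ and $\tr\I(\Gamma)=\sum_i\Gamma_{ii}\tr W_{ii}\ge c\tr\Gamma$. Also, $\tr\I(J_\theta)^{-1}$ is within $CN/T$ of $\tr\I(\bar J)^{-1}$. Hence
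\begin{equation}\label{eq:bayes}
\mathcal R_{\mathrm{avg}}\ge\frac{c\tr\Gamma}N-\frac CT .
\end{equation}
A single density gives the first claim.

\emph{Step 2: the densities.} The model grows with $D$, so we may assume $(\log T)^2\le D\le T$. Put
\[
k=\lceil6\log T/\log D\rceil,\qquad m=\lfloor D/k\rfloor,\qquad d=km\le D.
\]
For $T$ large, $k\le\sqrt D/2$ and $m\ge\sqrt D$. Thus Lemma \ref{lem:pack} applies, and $m^k\ge T^3$. Fix a constant $\delta>0$ with $\delta\le\min\{1/2,1-1/\kappa\}$ and $\delta^2\le c_1/(2048C_1)$. On $\R^d$ define
\[
q_\theta(u)\propto\exp\big(-|u|^2/2-\delta F_\theta(u)\big).
\]
These densities satisfy the Hessian bounds of Assumption \ref{as:model}(ii).

The entries of their information matrices lie in $[-2,2]$. Sort these matrices into at most $(5dT)^{d^2}$ cells of side $1/(dT)$. Since $T^3/16-d^2\log(5dT)\ge dT$ for $T$ large, one cell contains at least $e^{dT}$ of the densities. Keep only these. Their information matrices differ by at most $1/T$ in operator norm.

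Split the equations into $\lfloor N/d\rfloor$ independent blocks of size $d$, and give the remaining equations independent standard normal errors. Draw an independent uniform $\theta$ for each block. The conditions of Step 1 hold, and the blocks remain independent given the errors. It suffices to bound the trace of $\Gamma$ on one block.

\emph{Step 3: one block.} Let $e=\|\nabla F_\theta\|_{L^2(q_\theta)}$. Lemma \ref{lem:facts}(ii) gives $\mathcal W_2^2(q_\theta,\gamma)\le2\KL(q_\theta\|\gamma)\le\delta^2e^2$. Since $\nabla F_\theta$ is $1$-Lipschitz, $e\le\sqrt{C_1m}+\delta e$. Therefore $\KL(q_\theta\|\gamma)\le2C_1\delta^2m$.

Let $P$ be the joint law of $\theta$ and the errors $U_1,\dots,U_T$ of the block. Let $P_0$ be the law under which the errors are standard Gaussian and independent of $\theta$. Then $\KL(P\|P_0)\le c_1mT/1024$.

Put $g_\theta=(\nabla F_\theta(U_t))_{t\le T}\in\R^{dT}$ and $z=\sqrt{c_1mT}$. For $\theta\ne\theta'$, the distance $|g_\theta-g_{\theta'}|$ is a $2$-Lipschitz function of the errors. Under $P_0$ its second moment is at least $z^2$ and its variance is at most $4$, so its mean is at least $3z/4$. By Gaussian concentration,
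\[
P_0(|g_\theta-g_{\theta'}|\le z/2)\le2e^{-z^2/128}.
\]
Let $\bar g=\E_P[g_\theta\mid U_1,\dots,U_T]$ and $\mathcal E=\{|g_\theta-\bar g|\le z/4\}$. If two independent copies of $\theta$ both satisfy $\mathcal E$ for the same errors, their vectors are within $z/2$ of each other. Jensen's inequality therefore gives
\[
P_0(\mathcal E)^2\le e^{-dT}+2e^{-z^2/128}\le3e^{-z^2/128}.
\]
By Lemma \ref{lem:facts}(iii), for $T$ large,
\[
P(\mathcal E)\le\frac{z^2/1024+\log2}{z^2/256-1}\le\frac12 .
\]
Hence $\E_P|g_\theta-\bar g|^2\ge z^2/32$. The score in the block is $u+\delta\nabla F_\theta(u)$, so the block contributes at least $\delta^2c_1m/32$ to $\tr\Gamma$.

There are at least $N/(2km)$ blocks, so $\tr\Gamma\ge cN/k$. Since $k\le7\log T/\log D$, the second claim follows from \eqref{eq:bayes}. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
If some $k$ satisfies Assumption \ref{as:growth}, the largest one is at least $\log T/(600\log(D\log T))$, and we apply \eqref{eq:risk}. Otherwise $\log(D\log T)/\log T>1/300$. In that case, Step 2 in the proof of Proposition \ref{prop:upper}, applied to the full sample, bounds $T$ times the risk of projected OLS by $C$. Thus, for all $D$ and $T$ large,
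\[
\mathcal R_{\max}\le C\min\Big\{1,\frac{\log(D\log T)}{\log T}\Big\}.
\]
For $D\ge(\log T)^2$ we have $\log(D\log T)\le\frac32\log D$. Together with Proposition \ref{prop:lower}, this proves (i).

If $\log D/\log T\to0$, the display and the bound $\mathcal R_{\mathrm{avg}}\ge-C/T$ show that both excess risks vanish. Otherwise $D\ge T^\epsilon$ along a subsequence, for some $\epsilon>0$, and (i) bounds both away from zero along it. This proves (ii). \qed

\end{document}
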